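\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\renewcommand{\S}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\Lg}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}

\title{Hamiltonian Monte Carlo without velocity reversals\\ and the optimal $d^{1/5}$ scaling of leapfrog samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metropolis-adjusted algorithms that carry a velocity from step to step reverse it when a proposal is rejected. Sequential proposals make reversals less frequent, but the cost of Hamiltonian Monte Carlo with the leapfrog integrator has remained of order $d^{1/4}$ in dimension $d$. We show that the reversals can be removed altogether. They are replaced by random rotations of the velocity whose angles are of the order of the rejection probability. The target stays exactly invariant, and the additional cost at stationarity is one proposal per step on average. For targets with Poincar\'e constant $\kappa$ and a bounded, Frobenius-Lipschitz Hessian, the resulting leapfrog sampler mixes from a warm start in $\widetilde O(\kappa d^{1/5})$ gradient evaluations, and in $\widetilde O(\kappa^{3/5}d^{1/5})$ if the target is log-concave. The exponent $1/5$ is optimal among all rules for combining leapfrog steps of a common size with velocity refreshments. In contrast, no acceptance rule improves the classical exponents $1$ and $1/3$ of random walk and Langevin proposals.
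\end{abstract}

\section{Introduction}

Suppose that samples are wanted from a distribution $\mu$ on $\mathbb R^d$ with density proportional to $e^{-U}$. A Metropolis--Hastings algorithm combines a proposal mechanism with an acceptance rule that makes $\mu$ exactly invariant. Large proposals are rarely accepted, and in high dimension this determines the cost. For regular product targets, the number of evaluations needed to move across the target is of order $d$ for random walk proposals (Roberts et al., 1997), $d^{1/3}$ for Langevin proposals (Roberts and Rosenthal, 1998), and $d^{1/4}$ for Hamiltonian Monte Carlo (HMC) with the leapfrog integrator (Duane et al., 1987; Beskos et al., 2013).

Many acceptance rules have been designed to obtain more from the same proposals. They include windows (Neal, 1994), delayed rejection (Tierney and Mira, 1999), multiple tries (Liu et al., 2000) and the No-U-Turn sampler, or NUTS (Hoffman and Gelman, 2014). Park and Atchad\'e (2019) developed a general framework of sequential proposals, with the aim of exceeding the efficiency of an optimally tuned Metropolis--Hastings algorithm. The scaling of particular delayed rejection methods was studied by B\'edard et al.\ (2014), and limitations of multiproposal methods by Pozza and Zanella (2024). This work raises a general question. Can an acceptance rule change the three exponents above, and if so, by how much?

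For HMC the obstacle takes a specific form. If the acceptance test is applied along the trajectory, as in generalized HMC (Horowitz, 1991), the velocity is reversed at each rejection, and the step size must be small enough to make this rare (Kennedy and Pendleton, 2001; Neal, 2011). Omitting the reversal was examined by Akhmatskaya et al.\ (2009), but it does not preserve the target in general. Reversals can be made less frequent by cancelling some of them (Sohl-Dickstein, 2012; Wagoner and Pande, 2012), by continuing the trajectory (Sohl-Dickstein et al., 2014; Campos and Sanz-Serna, 2015; Park and Atchad\'e, 2019), or by first attempting a reflection (Sherlock and Thiery, 2022). They can be clustered by reusing the uniform variable of the test (Neal, 2020; Bou-Rabee, 2026). All of these methods still reverse the velocity with positive probability. The best general mixing bounds that we know for exact leapfrog samplers grow as $d^{1/4}$ (Chen, Gatmiry and Jiang, 2026; Oberd\"orster, 2026).

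Other approaches change the proposals or give up exact invariance. Higher-order integrators have smaller exponents when $U$ has more derivatives (see Dobson et al., 2026). Among approximate samplers, Chen, Chewi, Lu and Zhang (2026a,b) obtain the bounds $\widetilde O(\kappa^{1/2}d^{1/4})$ and $\widetilde O(\kappa d^{1/5})$, where $\kappa$ is the condition number, without any assumption on third derivatives. At fixed accuracy, a subpolynomial number of queries in $d$ suffices (OpenAI, 2026; Guo et al., 2026). Our subject is what can be done with leapfrog steps by a chain that is exactly invariant for every target and every choice of its tuning parameters.

In this paper we construct a sequential rule that never reverses the velocity. Where the usual rule turns the velocity by the angle $\pi$ with probability $r$, the new rule turns it by an angle of order $r$ in a random direction. The loss of persistence is then of order $r^2$ in place of $r$. We prove that this lowers the cost of leapfrog HMC to $\widetilde O(d^{1/5})$, under the assumptions used by Chen, Gatmiry and Jiang for the $d^{1/4}$ bound. We also prove lower bounds for arbitrary acceptance rules. Together with the classical results, these answer the question above:
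\[
\begin{array}{l|ccc}
 & \text{random walk} & \text{Langevin} & \text{leapfrog HMC}\\ \hline
\text{Metropolis--Hastings rule} & d & d^{1/3} & d^{1/4}\\
\text{best possible rule, up to logarithms} & d & d^{1/3} & d^{1/5}
\end{array}
\]

Section~\ref{sec:rot} describes the rule and proves that it is exact. Section~\ref{sec:hmc} applies it to HMC and states the mixing bound. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:conc} concludes. The remaining proofs are in Appendices~\ref{app:leap}--\ref{app:lower}.

\section{Sequential-rotation algorithms}\label{sec:rot}

\subsection{A Metropolis step without velocity reversal}

Let $\psi$ be the standard normal distribution on $\mathbb R^d$. For $z=(x,v)$, put $H(z)=U(x)+|v|^2/2$ and $\T z=(x,-v)$, and let $\Pi=\mu\otimes\psi$. Unless stated otherwise, $\E$ is taken with $z\sim\Pi$, and $\E_v$ integrates over $v\sim\psi$ only.

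Let $\S$ be a volume-preserving map such that $\T\S$ is an involution, and let $\Delta=H\circ\S-H$. Let $\alpha(z)\in(0,1]$ be an acceptance probability satisfying
\begin{equation}\label{eq:bal}
\alpha(z)=e^{-\Delta(z)}\alpha(\T\S z),
\end{equation}
for example $\alpha=\min(1,e^{-\Delta})$. Write
\[
r(x,v)=1-\alpha(x,v),\qquad b(x,v)=r(x,-v).
\]
Condition \eqref{eq:bal} says that the measure $\alpha\Pi$ is invariant under $\T\S$. Hence
\begin{equation}\label{eq:arrive}
\E[\alpha(z)f(\S z)]=\E[\alpha(z)f(\T z)]=\E[(1-b)f],
\end{equation}
so accepted moves arrive with density $(1-b)\Pi$. The usual algorithm fills the deficit $b\Pi$ by reversing the rejected velocities. Leaving them unchanged would give the incorrect density $(1-b+r)\Pi$.

There is thus a deficit $b(x,c)$ at each velocity $c$, and an equal surplus at $-c$. We join $-c$ to $c$ by a random half ellipse and move all the mass on it a short distance towards $c$, as in an advancing queue. To describe the resulting algorithm, let
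\[
[v,\xi]_t=v\cos\pi t+\xi\sin\pi t .
\]
We call $v\mapsto[v,\xi]_t$ a rotation by the angle $\pi t$. For fixed $t$ and $\xi\sim\psi$ it is the partial refreshment of Horowitz (1991). The same ellipses are used in elliptical slice sampling (Murray et al., 2010).

\begin{algo}[One sequential-rotation step from $(x,v)$]\label{alg:step}\leavevmode
\begin{enumerate}
\item Draw $t\sim\mathrm{unif}(0,1)$. If $t<r(x,v)$, draw $\xi\sim\psi$ and return $(x,[v,\xi]_t)$.
\item Otherwise set $(y,w)\gets\S(x,v)$.
\item Draw new variables $t\sim\mathrm{unif}(0,1)$ and $\xi\sim\psi$. Form the candidate velocity $c=[w,\xi]_t$ and compute $b(y,c)$.
\item If $t<b(y,c)$, set $w\gets c$ and go to line 3. Otherwise return $(y,[w,\xi]_{b(y,c)})$.
\end{enumerate}
\end{algo}

After an acceptance, the velocity turns towards a random candidate $c$ by the angle $\pi b(y,c)$. If it reaches the candidate on the way, it stops there and a new candidate is drawn. Each candidate requires one evaluation of the acceptance probability.

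\begin{prop}\label{prop:exact}
Algorithm~\ref{alg:step} terminates almost surely from every state and leaves $\Pi$ invariant. If it is started from $\Pi$, the expected number of candidates $(y,c)$ in a set $B$ is $\Pi(B)$. In particular, the expected number of candidates is one. The angles $\theta_1,\theta_2,\dots$ of the rotations applied to the velocity satisfy
\[
\E\sum_j\theta_j=\pi\,\E r,\qquad \E\sum_j\theta_j^2=\pi^2\,\E\big(r^2-r^3/3\big).
\]
\end{prop}

For the usual algorithm these two expectations are $\pi\E r$ and $\pi^2\E r$.

\begin{proof}
Fix the position and omit it from the notation. Let $Q$ and $Q'$ be the sub-Markov kernels for one pass through lines 3--4 that ends by continuing and by returning, respectively.

Suppose that a pass starts from $w\sim\psi$. Put
\begin{equation}\label{eq:cv}
c=[w,\xi]_t,\qquad c'=w\sin\pi t-\xi\cos\pi t,\qquad c_s=[c,c']_s .
\end{equation}
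For each $t$ this change of variables is orthogonal, so $(c,c')\sim\psi\otimes\psi$ independently of $t$. Moreover $[w,\xi]_s=c_{t-s}$. The pass therefore starts at $c_t$. It ends at $c$ if $t<b(c)$, and at $c_{t-b(c)}$ otherwise. Consequently
\begin{equation}\label{eq:Q}
\psi Q=b\psi,\qquad \psi Q'(f)=\E\int_0^{1-b(c)}f(c_s)\,ds .
\end{equation}

Since $\psi Q\le\psi$, the measures $\psi Q^n$ decrease to a limit $\nu$ with $\nu Q=\nu$. Thus $Q1=1$ holds $\nu$-almost everywhere. If $Q1(w)=1$ for some $w$, then for almost every $t$ we have $b(c)>t$ for almost every $c$, because $[w,\xi]_t$ has a positive density. This contradicts $b<1$, so $\nu=0$. The loop therefore terminates from almost every $w$. It terminates from every $w$ because the first candidate has a density.

By \eqref{eq:arrive}, the loop is entered with the measure $(1-b)\psi=\psi-\psi Q$. The starting points of all its passes have the total measure
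\begin{equation}\label{eq:occ}
\sum_{n\ge0}(\psi-\psi Q)Q^n=\psi .
\end{equation}
Hence the loop returns the measure $\psi Q'$, and its candidates have total measure $\psi$. For line 1, the substitution $c=-v$, $c'=\xi$, $s=1-t$ gives
\[
\E\int_0^{r(v)}f([v,\xi]_t)\,dt=\E\int_{1-b(c)}^1f(c_s)\,ds .
\]
Add this to \eqref{eq:Q} and use $c_s\sim\psi$. With $\bar Q=\sum_nQ^nQ'$ denoting the kernel of the whole loop, we obtain
\begin{equation}\label{eq:inv}
\E_v[(1-b)\bar Qf]+\E_{v,\xi}\int_0^{r(v)}f([v,\xi]_t)\,dt=\E_vf .
\end{equation}
This proves invariance.

A pass rotates by $\pi\min(t,b(c))$, and the first two moments of $\min(t,b)$ over $t$ are $b-b^2/2$ and $b^2-2b^3/3$. The corresponding contributions of line 1 are $r^2/2$ and $r^3/3$. Since $b$ and $r$ have the same law under $\Pi$, the last claim follows.
\end{proof}

The telescoping sum \eqref{eq:occ} is the occupation measure identity that underlies Kac's formula for return times (see Pitman, 1977).

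\subsection{Other proposals and velocity distributions}

Proposition~\ref{prop:exact} requires no smoothness of $U$ and no restriction on the size of the proposal. The map $\S$ can be a whole leapfrog trajectory, a reversible higher-order splitting scheme, or the free flight $(x,v)\mapsto(x+hv,v)$. The velocity may have any centered normal law given the position, provided that $\xi$ is drawn from the same law.

More generally, consider a $\Pi$-invariant kernel that reverses the velocity in place with a computable probability $r(z)<1$, and otherwise makes some other move. Invariance forces the other moves to arrive with density $(1-b)\Pi$, and this is the only property of line 2 used in the proof. The construction therefore also removes the reversals that remain in extra chance HMC.

\section{Application to Hamiltonian Monte Carlo}\label{sec:hmc}

\subsection{Sequential-rotation HMC}

From now on $\S=\S_h$ is one leapfrog step of size $h$, where $\S_t(x,v)=(y_t,v_t)$ is given by
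\begin{equation}\label{eq:leap}
y_t=x+tv-\tfrac{t^2}2\nabla U(x),\qquad v_t=v-\tfrac t2\{\nabla U(x)+\nabla U(y_t)\}.
\end{equation}
We use the acceptance probability
\begin{equation}\label{eq:alpha}
\alpha=\exp\big(-\max\{0,\ \Delta,\ \delta+\Delta/2\}\big).
\end{equation}
It satisfies \eqref{eq:bal} for every $\delta\ge0$, and $\delta=0$ gives the Metropolis rule. A small positive $\delta$ makes $\alpha$ a smooth function of $\Delta$ over the typical range of energy errors, which our proof uses.

\begin{algo}[Sequential-rotation HMC with parameters $h,\delta,\gamma$]\label{alg:hmc}
Given $X^{(i)}$:
\begin{enumerate}
\item Draw $V\sim\psi$, and draw $N$ with $\mathbb P(N=n)=\gamma(1+\gamma)^{-n-1}$ for $n\ge0$.
\item Apply Algorithm~\ref{alg:step} $N$ times, starting from $(X^{(i)},V)$.
\item Let $X^{(i+1)}$ be the final position.
\end{enumerate}
\end{algo}

By Proposition~\ref{prop:exact}, this chain leaves $\mu$ invariant for all values of the parameters.

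A heuristic calculation indicates the step size to use. One leapfrog step is rejected with probability $r$ of order $h^3\sqrt d$, and the velocity should persist for $1/h$ steps. With reversals this requires $r\lesssim h$, that is, $h\lesssim d^{-1/4}$. Rotations in random directions accumulate diffusively, so with them it requires only $r^2\lesssim h$, that is, $h\lesssim d^{-1/5}$.

\subsection{Mixing time}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. A distribution is \emph{$M$-warm} if it is bounded by $M\mu$.

\medskip\noindent\textbf{Regularity condition.} {\itshape The potential $U$ is $C^3$, and there are $\rho\in[0,1]$, $\Gamma\ge1$ and $\kappa\ge1$ such that
\[
-\rho I\preceq\nabla^2U\preceq I,\qquad |\nabla^2U(x)-\nabla^2U(y)|\le\Gamma|x-y|,\qquad \Var_\mu f\le\kappa\int|\nabla f|^2d\mu
\]
for all $x,y$ and all smooth $f$.}
\medskip

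The upper bound on the Hessian fixes the scale. A strongly log-concave target with condition number $\kappa$ satisfies the first and third inequalities with $\rho=0$.

\begin{theorem}\label{thm:mix}
There are universal positive constants $c_0,c_1,C_0,C$ with the following property. Assume the regularity condition, let $M\ge1$ and $\varepsilon\in(0,1/2)$, and set
\begin{gather*}
\omega=(\rho+1/\kappa)^{1/2},\qquad \ell=C_0\log(d\kappa\Gamma M/\varepsilon),\\
h=c_1\Big(\frac{\omega}{\Gamma^2d\,\ell^4}\Big)^{1/5},\qquad \delta=c_0\sqrt{h\omega},\qquad \gamma=h\omega .
\end{gather*}
Run Algorithm~\ref{alg:hmc} from an $M$-warm distribution for $k=\lceil C_0(1+\rho\kappa)\log(M/\varepsilon)\rceil$ iterations. Then the $\chi^2$-divergence of the law of $X^{(k)}$ from $\mu$ is at most $\varepsilon^2$. With probability at least $1-\varepsilon$, the total number of evaluations of $U$ and $\nabla U$ is at most
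\[
C\,\Gamma^{2/5}\kappa^{3/5}(1+\rho\kappa)^{2/5}\,d^{1/5}\,\ell^{4/5}\log(M/\varepsilon).
\]
\end{theorem}

For $\rho=1$ the cost is $\widetilde O(\Gamma^{2/5}\kappa d^{1/5})$. Chen, Gatmiry and Jiang (2026) obtain $\widetilde O(\Gamma^{2/3}\kappa d^{1/4})$ for Metropolized HMC under a Cheeger inequality with coefficient $\kappa^{-1/2}$, which implies the Poincar\'e inequality with constant $4\kappa$.

For $\rho=0$ the cost is $\widetilde O(\Gamma^{2/5}\kappa^{3/5}d^{1/5})$. When $\Gamma\ge1$, the bound of Oberd\"orster (2026) for strongly log-concave targets is $\widetilde O(\Gamma^{1/2}\kappa^{3/4}d^{1/4})$, and ours is its $4/5$ power. That work also treats smaller $\Gamma$ and certain deterministic starting points, which we do not.

The proof is given in Appendices~\ref{app:leap} and~\ref{app:mix}. It tests a resolvent equation against a function of the form $v\cdot\nabla u(x)$. This device comes from the theory of hypocoercivity (Dolbeault et al., 2015; Cao et al., 2023), and our choice of $u$ follows the shifted corrector of Fan et al.\ (2026). The difficulty here is that the energy error of an uncorrected trajectory diverges with $d$ at our step size. The proof has to use a cancellation between the integration error and the rotations.

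\section{Limits of arbitrary acceptance rules}\label{sec:lower}

\subsection{Rules with arbitrary refreshments}

A \emph{leapfrog scheme} with step size $h>0$ receives a position $x_0$ and independent standard normal vectors $\xi_0,\xi_1,\dots$. It keeps a list of states, which initially contains $(x_0,\xi_0)$. Its $i$-th \emph{operation} selects a state $(x,v)$ from the list and appends one of
\[
\S_h(x,v),\qquad (x,-v),\qquad (x,[v,\xi_j]_t).
\]
In the last case $t\in\mathbb R$, $j\le i$, and $\xi_j$ must not have been used in constructing $(x,v)$. The scheme eventually outputs the position of a listed state. All its choices, including the angles, may be arbitrary randomized functions of the target, of $x_0$ and of all the $\xi_j$. Neither reversibility nor invariance is required.

A scheme \emph{mixes with budget $n$} if, for every $2$-warm law of $x_0$, its output is within $1/100$ of $\mu$ in total variation and it uses more than $n$ operations with probability at most $1/100$.

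A run of HMC, generalized HMC, windowed HMC, extra chance HMC or NUTS with a fixed step size is a leapfrog scheme. So is a run of sequential-proposal HMC or spNUTS2 (Park and Atchad\'e, 2019), or of Algorithm~\ref{alg:hmc}. Methods that vary the step size, rescale the velocity or reflect it in a gradient are outside the class.

\begin{theorem}\label{thm:lower}
Let $\mu=\mathcal N(0,I_d)$, and suppose that a scheme mixes with budget $n$. For a universal constant $c_2>0$, the following hold.
\begin{enumerate}
\item[(a)] For every leapfrog scheme and every $h>0$, we have $n\ge c_2d^{1/5}$.
\item[(b)] If leapfrog steps are applied only to states produced by a complete refreshment $(t=1/2)$, so that all moves are Langevin proposals, then $n\ge c_2d^{1/3}$.
\item[(c)] If the operations are replaced by random walk moves $x\mapsto x+s\xi_j$ with arbitrarily chosen $s$, then $n\ge c_2d$.
\end{enumerate}
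\end{theorem}

Algorithm~\ref{alg:hmc} uses one refreshment per iteration and at most four operations per evaluation. By Theorems~\ref{thm:mix} and~\ref{thm:lower}, the least budget of a leapfrog scheme for the standard normal distribution lies between $c_2d^{1/5}$ and $Cd^{1/5}\log^{4/5}(2d)$.

\subsection{Rules that use a single trajectory}

The improvement cannot be obtained by choosing more carefully among the points of one trajectory.

\begin{prop}\label{prop:orbit}
Let $\mu=\mathcal N(0,I_d)$ with $d\ge2$, and let $h\le1$. Consider a $\mu$-reversible chain that, from $x$, draws one velocity $v\sim\psi$, computes $N\ge1$ leapfrog steps, and moves to the position of $\S_h^j(x,v)$ for some $|j|\le N$. Here $N$ and $j$ are chosen by any rule. If $k$ iterations bring every $2$-warm distribution within $1/100$ of $\mu$ in total variation, then
\[
k\,\E N\ge c_2(d/\log d)^{1/4}.
\]
\end{prop}

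This applies to windowed HMC, NUTS, spNUTS2, and sequential-proposal HMC with complete refreshment. Lower bounds for the Metropolis rule itself are given by Lee et al.\ (2021), and an upper bound of order $d^{1/4}$ for NUTS on this target by Bou-Rabee and Oberd\"orster (2024). Both results of this section are proved in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:conc}

Velocity reversals are not needed for exactness. Sequential rotations replace them at the expected cost of one more proposal, and they lower the dimension exponent of leapfrog HMC from $1/4$ to its optimal value $1/5$. Of the three classical proposal mechanisms, leapfrog HMC is the only one whose exponent can be improved by the acceptance rule.

Our mixing bound assumes a warm start and a positive $\delta$, and we do not know whether its dependence on $\kappa$ is sharp. We have not made a numerical study, so the dimensions and rejection rates at which the extra proposal pays for itself remain to be determined.

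\appendix

\section{Estimates for one leapfrog step}\label{app:leap}

We assume the regularity condition and $h\le1$. Write $A=\nabla^2U$, let $\|\cdot\|_p$ be the norm of $L^p(\Pi)$, and put $\|\cdot\|=\|\cdot\|_2$. The letter $C$ denotes universal constants. We use the Gaussian Poincar\'e inequality and the following form of Pisier's (1986) inequality for vector-valued $\Phi$ and $p\ge2$:
\[
(\E_v|\Phi-\E_v\Phi|^p)^{1/p}\le C\sqrt p\,(\E_v|\nabla_v\Phi|^p)^{1/p}.
\]

Let $m(z)=|v|+|\nabla U(x)|$, which is $1$-Lipschitz in each variable. The Poincar\'e inequality implies that $\mu$ has exponential tails, and integration by parts gives $\E|\nabla U|^{2j}\le(d+2j-2)\E|\nabla U|^{2j-2}$. Hence, for $p\ge2$,
\[
\|m\|_p\le C\sqrt{dp},\qquad \Pi(m\ge m_p)\le e^{-p}\quad\text{with } m_p:=C\sqrt{dp}\ge1 .
\]

For $0\le t\le h$, let $\tilde z_t=\T\S_tz$ and $\Delta_t=H\circ\S_t-H$. The map $z\mapsto\tilde z_t$ is a volume-preserving involution, and $|y_t-x|\le tm(z)$ and $m(\tilde z_t)\le4m(z)$. Define the following functions of $z$:
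\[
D_t=\nabla U(y_t)-\nabla U(x),\quad R_t=D_t-tA(x)v,\quad e^x_t=\tfrac t2D_t,\quad e^v_t=\tfrac12R_t-\tfrac{t^2}4A(x)D_t .
\]
Differentiating \eqref{eq:leap} and using $D_t(\tilde z_t)=-D_t(z)$ gives
\begin{gather}
\partial_ty_t=v_t-e_t^x(\tilde z_t),\qquad \partial_tv_t=-\nabla U(y_t)-e^v_t(\tilde z_t),\label{eq:dt}\\
\partial_t\Delta_t(z)=J_t(\tilde z_t),\quad\text{where } J_t=v\cdot e^v_t-\nabla U\cdot e^x_t,\qquad \nabla_v\Delta_t(z)=-\tfrac t2R_t(\tilde z_t).\label{eq:dDelta}
\end{gather}

The vector of Laplacians of the components of $\nabla U$ has norm at most $\Gamma\sqrt d$. By the heat equation, $\E_v\nabla U(y_t)$ is therefore within $\Gamma t^2\sqrt d/2$ of $\nabla U(x-t^2\nabla U(x)/2)$. Also $\nabla_vR_t=t\{A(y_t)-A(x)\}$ has norm at most $\Gamma t^2m$. With Pisier's inequality, these facts give
\begin{equation}\label{eq:fields}
\begin{gathered}
|e^x_t|\le t^2m,\qquad |\E_vR_t|\le\Gamma t^2(\sqrt d+|\nabla U(x)|),\\
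(\E_v|R_t|^p)^{1/p}+(\E_v|e^v_t|^p)^{1/p}\le C\Gamma t^2\sqrt p\,\big(\sqrt{dp}+|\nabla U(x)|\big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:J}
For $p\ge2$, we have $\|J_t\|_p\le C\Gamma t^2\sqrt d\,p^2$.
\end{lemma}

\begin{proof}
We first bound the tails of a divergence. Let $\nu\propto e^{-V}$ with $\nabla^2V\preceq I$, and let $\Phi$ be a Lipschitz vector field with $|\Phi|\le B$ and $|\nabla\Phi|\le B$. For $\lambda=\pm1/(2B)$, the map $x\mapsto x+\lambda\Phi(x)$ is a bi-Lipschitz bijection. Since $\log\det(I+Z)\ge\operatorname{tr}Z-|Z|^2$ for $|Z|\le1/2$,
\[
1=\E_\nu\big[e^{V(x)-V(x+\lambda\Phi)}\det(I+\lambda\nabla\Phi)\big]\ge e^{-3/8}\,\E_\nu e^{\lambda(\dv\Phi-\nabla V\cdot\Phi)} .
\]
It follows that
\begin{equation}\label{eq:div}
\nu\big(|\dv\Phi-\nabla V\cdot\Phi|>2Bp\big)\le3e^{-p}.
\end{equation}

A direct calculation shows that
\[
\nabla_xe^x_t=(\nabla_ve^v_t)^{\mathsf T}=\tfrac t2\{A(y_t)-A(x)\}-\tfrac{t^3}4A(y_t)A(x).
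\]
This matrix has norm at most $\Gamma t^2(m+\sqrt d)$. The two divergences are equal, so
\[
J_t=(\dv_xe^x_t-\nabla U\cdot e^x_t)-(\dv_ve^v_t-v\cdot e^v_t).
\]
Let $\mathsf e$ be $e^x_t$ viewed as a field in $x$, or $e^v_t$ viewed as a field in $v$. By \eqref{eq:fields}, we can choose $B=C\Gamma t^2\sqrt d\,p$ so that $\Pi(|\mathsf e|\ge B)\le e^{-p}$, and $|\nabla\mathsf e|\le B$ on $\{m\le2m_p\}$. Put
\[
\Phi=\chi(m/m_p)\,\chi(|\mathsf e|/B)\,\mathsf e,\qquad \chi(s)=\min\{1,(2-s)_+\}.
\]
Then $|\Phi|\le2B$ and $|\nabla\Phi|\le5B$. Moreover $\Phi=\mathsf e$ on the open set $\{m<m_p,\ |\mathsf e|<B\}$, which has probability at least $1-2e^{-p}$. Apply \eqref{eq:div} to each field, with the other variable fixed. We obtain $\Pi(|J_t|>C\Gamma t^2\sqrt d\,p^2)\le Ce^{-p}$ for every $p\ge2$. Integrating this tail bound proves the lemma.
\end{proof}

From now on $y=y_h$ and $\tilde z=\tilde z_h$. The next lemma transfers bounds under $\Pi$ along a leapfrog step, in the spirit of Cruzeiro (1983) and Chen, Gatmiry and Jiang (2026).

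\begin{lemma}\label{lem:G}
Let $\ell\ge2$ and $C_1\Gamma h^3\sqrt d\,\ell^2\le\delta\le1/4$, where $C_1$ is a large universal constant. Define
\[
G=\Big\{z:\ \sup_{t\le h}|\Delta_t(z)|\le\delta,\quad |R_h(\tilde z)|\le\delta/h,\quad m(z)\le m_\ell\Big\}.
\]
Then $\Pi(G^c)\le4e^{-\ell}$, and
\begin{align}
\E[\1_Gf(\tilde z_t)]&\le2\,\E f &&\text{for } f\ge0 \text{ and } t\le h,\label{eq:cm}\\
\|\1_G\{f(y)-f(x)\}\|&\le Ch\|\nabla f\| &&\text{for } f\in C^1(\mathbb R^d).\label{eq:incr}
\end{align}
\end{lemma}

\begin{proof}
Let $G_t=\{\sup_{s\le t}|\Delta_s|\le\delta\}$. On $G_t$, the density of $\Pi$ at $z$ is at most twice its density at $\tilde z_t$. This proves \eqref{eq:cm}, even with $G_t$ in place of $G$.

Outside $G_h$, \eqref{eq:dDelta} shows that $\int_0^h\1_{G_t}|J_t(\tilde z_t)|\,dt\ge\delta$. By the change of measure and Lemma~\ref{lem:J}, this integral has $L^\ell$ norm at most $C\Gamma h^3\sqrt d\,\ell^2\le\delta/e$. Hence $\Pi(G_h^c)\le e^{-\ell}$. By \eqref{eq:fields}, the second condition defining $G$ fails on a subset of $G_h$ of probability at most $2\Pi(|R_h|>\delta/h)\le2e^{-\ell}$. The third fails with probability at most $e^{-\ell}$.

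For \eqref{eq:incr}, use \eqref{eq:dt} to write
\[
f(y)-f(x)=-\int_0^h\big[\nabla f\cdot(v+e^x_t)\big](\tilde z_t)\,dt .
\]
On $G$ we have $|\nabla U(y_t)|\le4m_\ell$. At any position with this property, $v+e^x_t$ is $2$-Lipschitz in $v$, and its mean $\frac t2\E_vR_t$ has norm at most one by \eqref{eq:fields}. The Gaussian Poincar\'e inequality then gives $\E_v[\nabla f\cdot(v+e^x_t)]^2\le5|\nabla f|^2$. Now apply \eqref{eq:cm}.
\end{proof}

\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

We choose $c_0$ small, then $c_1$ small, and finally $C_0$ large. The parameters of the theorem satisfy
\[
\Gamma h^3\sqrt d\,\ell^2=(c_1^{5/2}/c_0)\,\delta,\qquad \omega\le\sqrt2,\qquad \delta\le2c_0,\qquad \delta^2/\omega=c_0^2h .
\]
In particular, Lemma~\ref{lem:G} applies.

We write $\eta$ for any quantity bounded by $C(d\kappa\Gamma)^Ce^{-\ell/C}$. Outside $\eta$, the constants $C$ in the next three subsections do not depend on $c_0$ or $c_1$. Suppose that a function is bounded by a fixed polynomial in $d,\kappa,\Gamma,1/h,|\nabla U(x)|$ and the norms of standard normal vectors. By H\"older's inequality, its restriction to an event of probability $Ce^{-\ell}$ has $L^2$ norm at most $\eta$. This is how all contributions of $G^c$ are bounded. The bounds $|\Delta|\le Cm^2$ and $|\nabla_v\Delta|\le Cm$ are of this type.

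By \eqref{eq:alpha} and \eqref{eq:dDelta},
\begin{equation}\label{eq:r}
0\le r\le2\delta\le\tfrac12,\qquad r=\delta+\Delta/2+O(\delta^2),\qquad|\nabla_v\Delta|\le\delta\qquad\text{on }G.
\end{equation}

Let $K$ and $P$ be the kernels of Algorithms~\ref{alg:step} and~\ref{alg:hmc}. The main step is the following inequality.

\begin{prop}\label{prop:wpi}
For measurable $f:\mathbb R^d\to[-1,1]$,
\[
\Var_\mu f\le C(1+\rho\kappa)\langle f,f-Pf\rangle+\eta .
\]
\end{prop}

\subsection{The test function}

Let $g=\gamma(\gamma+I-K)^{-1}f$, so that $|g|\le1$ and
\begin{equation}\label{eq:res}
\gamma(f-g)=(I-K)g .
\end{equation}
Put $F=\E_vg=Pf$ and $g_0=g-F$. Then
\[
\D:=\langle f,f-Pf\rangle=\|f-F\|^2+\|g_0\|^2+\gamma^{-1}\langle g,(I-K)g\rangle ,
\]
and all three terms are nonnegative. Let $z'$ be the result of one step from $z\sim\Pi$. By Proposition~\ref{prop:exact}, $z'\sim\Pi$, so
\[
\E[\alpha\{F(y)-F(x)\}^2]=\E\{F(z')-F(z)\}^2\le4\langle g,(I-K)g\rangle+8\|g_0\|^2\le C\D .
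\]
Since $\alpha\ge1/2$ on $G$, it follows that
\begin{equation}\label{eq:sigma}
\sigma:=\sqrt\D+\|F(y)-F(x)\|\le C\sqrt\D+\eta .
\end{equation}

Define $\widetilde F(x)=\E_vF(y)$ and $q(x)=h^{-1}\E_v[\{F(y)-F(x)\}v]$. Differentiating the normal density of $y$ gives
\begin{equation}\label{eq:Ft}
\nabla\widetilde F=(I-h^2A/2)\,q,\qquad \|q\|\le\sigma/h,\qquad\|F-\widetilde F\|\le\sigma .
\end{equation}

Let $\Lg=\dv\nabla-\nabla U\cdot\nabla$ be the Langevin generator, and set
\[
u=(\omega^2-\Lg)^{-1}\widetilde F,\qquad a=\nabla u,\qquad \varphi(x,v)=v\cdot a(x),\qquad \zeta=\varphi\circ\S-\varphi .
\]
We use two standard facts for a potential with $-I\preceq A\preceq I$ (see Bakry et al., 2014). The first is the gradient bound $|\nabla e^{t\Lg}f|\le C(1+t^{-1/2})\sup|f|$. The second is Bochner's identity $\|\Lg u\|^2=\|\nabla^2u\|^2+\langle\nabla u,A\nabla u\rangle$ on the domain of $\Lg$.

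From $u=\int_0^\infty e^{-\omega^2t}e^{t\Lg}\widetilde F\,dt$ we get $|\omega^2u|\le1$ and $|a|\le C\kappa$, and hence $|\zeta|\le C\kappa m$. Since $\widetilde F$ is Lipschitz, $u$ is $C^2$ by elliptic regularity. Let
\[
\Theta^2:=\|\Lg u\|^2+\omega^2\|a\|^2=\langle\widetilde F,-\Lg u\rangle=\langle\nabla\widetilde F,a\rangle .
\]
The spectral theorem, the Poincar\'e inequality, Bochner's identity and the bound $A^2\preceq A+2\rho I$ give
\begin{equation}\label{eq:Theta}
\Theta\le1,\qquad\Var_\mu\widetilde F\le(1+\omega^2\kappa)\Theta^2,\qquad \|\nabla a\|+\|Aa\|+\omega\|a\|\le C\Theta .
\end{equation}

For a function $\Phi$ of $z$, write $\osc\Phi=\|\Phi-\E_v\Phi\|$. The Gaussian Poincar\'e inequality says that $\osc\Phi\le\|\nabla_v\Phi\|$.

\begin{lemma}\label{lem:test}
We have
\[
\delta\|\zeta\|\le Cc_0h\Theta+\eta,\qquad \osc(\alpha\zeta)\le Ch\Theta+\eta,\qquad \osc(a\cdot\nabla_v\Delta)\le Ch\Theta+\eta .
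\]
\end{lemma}

\begin{proof}
Applying \eqref{eq:incr} to the components of $a$, and then using \eqref{eq:cm}, gives
\begin{equation}\label{eq:a}
\|a(y)-a(x)\|\le Ch\Theta+\eta,\qquad\|A(y)a(x)\|\le C\Theta+\eta .
\end{equation}

\emph{First bound.} By \eqref{eq:dt}, $\zeta(z)=\int_0^hI_t(\tilde z_t)\,dt$, where
\[
I_t=(v^{\mathsf T}\nabla a\,v-a\cdot\nabla U)+v^{\mathsf T}\nabla a\,e^x_t-a\cdot e^v_t .
\]
The term in parentheses has squared norm $\|\Lg u\|^2+2\|\nabla a\|^2$. By \eqref{eq:fields}, the other two terms, restricted to $\{m\le4m_\ell\}$, have norm at most $C(\delta/h)(\|\nabla a\|+\|a\|)$. Thus \eqref{eq:cm} gives $\|\zeta\|\le C(h+\delta/\omega)\Theta+\eta$. Multiply by $\delta$.

\emph{Second bound.} We have $|\nabla_v\alpha|\le|\nabla_v\Delta|$ almost everywhere, so $\|\zeta\nabla_v\alpha\|\le\delta\|\zeta\|+\eta$. Also
\[
\nabla_v\zeta=\{a(y)-a(x)\}-\tfrac{h^2}2A(y)a(y)+h\nabla a(y)\,v_h .
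\]
The last two terms are functions of $\S z$. By \eqref{eq:arrive}, after multiplication by $\alpha$ their norms are at most $h^2\|Aa\|$ and $h\|\nabla a\|$. With \eqref{eq:a}, this gives $\|\nabla_v(\alpha\zeta)\|\le Ch\Theta+\eta$.

\emph{Third bound.} Write $R=R_h$ and $\bar R=\E_vR$. By \eqref{eq:dDelta}, $a\cdot\nabla_v\Delta$ is $-h/2$ times
\[
a(x)\cdot\bar R(y)+a(y)\cdot(R-\bar R)(\tilde z)+\{a(x)-a(y)\}\cdot(R-\bar R)(\tilde z).
\]
On $G$ we have $|R(\tilde z)|+|\bar R(y)|\le C\delta/h$, so the third term has norm at most $C\delta\Theta+\eta$. By \eqref{eq:cm} and the Gaussian Poincar\'e inequality, the second has norm at most
\[
Ch\|\{A(y)-A(x)\}a(x)\|+\eta\le Ch\Theta+\eta .
\]
The first term has $v$-gradient $hZ(y)a(x)$, where
\[
Z(x)=\nabla\bar R(x)^{\mathsf T}=(I-h^2A(x)/2)\,\E_vA(y)-A(x).
\]
The operator norm of $Z$ is at most $3$, and $\|Za\|\le C\Theta+\eta$ by \eqref{eq:a}. By \eqref{eq:cm} and \eqref{eq:a} again, $\|Z(y)a(x)\|\le C\Theta+\eta$. The first term therefore has $\osc$ at most $Ch\Theta+\eta$.
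\end{proof}

\subsection{The part that depends on the velocity}

\begin{lemma}\label{lem:vel}
We have $|\langle(I-K)g_0,\varphi\rangle|\le Ch\sigma\Theta+\eta$.
\end{lemma}

\begin{proof}
By invariance, $\langle(I-K)g_0,\varphi\rangle=\E[g_0(z')\{\varphi(z')-\varphi(z)\}]$. We split $\varphi(z')-\varphi(z)$ into the increment of the leapfrog step and the increments of the rotations. The sum is absolutely integrable by \eqref{eq:occ}.

Let $g_1=\bar Qg_0$, so that $|g_0|,|g_1|\le2$. Apply \eqref{eq:inv} to $g_0^2$ and use Jensen's inequality to get $\E[(1-b)g_1^2]\le\|g_0\|^2$. Apply it to $g_0$, for which $\E_vg_0=0$, to get
\[
\E_vg_1=\E_v[bg_1]-\E_{v,\xi}\int_0^{r}g_0([v,\xi]_t)\,dt .
\]
Since $r,b\le2\delta$ outside a set of probability $Ce^{-\ell}$, and $\|g_0\|\le\sigma$, we conclude that
\begin{equation}\label{eq:g1}
\|g_1\|\le C\sigma+\eta,\qquad\|\E_vg_1\|\le C\delta\sigma+\eta .
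\end{equation}

\emph{The leapfrog step.} The function $\zeta$ and the measure $\alpha\Pi$ are invariant under $\T\S$. The contribution of this step is therefore
\[
\E[\alpha\zeta\,g_1(\S z)]=\E[\alpha\zeta\,g_1(\T z)].
\]
Its absolute value is at most $\osc(\alpha\zeta)\|g_1\|+\|\zeta\|\,\|\E_vg_1\|$. This is at most $Ch\sigma\Theta+\eta$ by Lemma~\ref{lem:test} and \eqref{eq:g1}.

\emph{Rotations in line 1, and passes that reach their candidate.} We omit the position, which has law $\mu$, and use the variables \eqref{eq:cv}. By \eqref{eq:occ} and the Markov property, the two contributions are
\[
\E\int_0^{r(v)}g_0([v,\xi]_t)\{\varphi([v,\xi]_t)-\varphi(v)\}\,dt,\qquad \E\int_0^{b(c)}g_1(c)\{\varphi(c)-\varphi(c_t)\}\,dt .
\]
Up to $\eta$, only $t\le2\delta$ contributes. For fixed $t$, each difference in braces has norm at most $\pi t\|a\|$. Both contributions are thus bounded by $C\delta^2\|a\|\sigma+\eta$, and $\delta^2\|a\|\le h\Theta$.

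\emph{The final pass.} Its contribution is
\[
\E\int_0^{1-b(c)}g_0(c_s)\{\varphi(c_s)-\varphi(c_{s+b(c)})\}\,ds .
\]
For fixed $s$, let $v=c_s$ and $\xi=c\sin\pi s-c'\cos\pi s$. These are independent standard normal vectors, and $c=[v,\xi]_s$. By Taylor's formula,
\[
\varphi(c_s)-\varphi(c_{s+b(c)})=\pi b(c)\,a\cdot\xi+O\big(b(c)^2(|a\cdot c|+|a\cdot c'|)\big).
\]
We drop the remainder, extend the integral to $[0,1]$, and replace $b(c)$ by $\delta+\Delta(x,-c)/2$. By \eqref{eq:r}, each of these changes costs at most $C\delta^2\|a\|\sigma+\eta$. Gaussian integration by parts in $\xi$ turns what remains into
\[
-\frac\pi2\int_0^1\sin(\pi s)\,\E\big[g_0(x,v)\,a\cdot(\nabla_v\Delta)(x,-c)\big]\,ds .
\]
Since $\E_vg_0=0$, we may subtract any function of $x$ from the factor multiplying $g_0$. The expression is therefore bounded by $C\|g_0\|\osc(a\cdot\nabla_v\Delta)\le Ch\sigma\Theta+\eta$.
\end{proof}

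\subsection{The part that depends only on the position}

\begin{lemma}\label{lem:pos}
We have $|\langle(I-K)F,\varphi\rangle+h\Theta^2|\le Ch\sigma\Theta+Cc_0h\Theta^2+\eta$.
\end{lemma}

\begin{proof}
Rotations do not change $F$, so
\[
\langle(I-K)F,\varphi\rangle=-\E[\{F(y)-F(x)\}\varphi]+\E[r\{F(y)-F(x)\}\varphi].
\]
By \eqref{eq:Ft}, the first expectation is
\[
h\langle q,a\rangle=h\Theta^2+\tfrac{h^3}2\langle q,Aa\rangle=h\Theta^2+O(h^2\sigma\Theta).
\]

For the second, write $F=\omega^2u+F_1$. Then $F_1=F-\widetilde F-\Lg u$ satisfies $|F_1|\le2$ and $\|F_1\|\le\sigma+\Theta$. By \eqref{eq:incr} and \eqref{eq:r}, the term $\omega^2u$ contributes at most
\[
C\delta h\omega^2\|a\|^2+\eta\le Cc_0h\Theta^2+\eta .
\]

For $F_1$, restrict to $G'=\{|\Delta|\le\delta\}\supseteq G$ at a cost $\eta$. This set is invariant under $z\mapsto\tilde z$. We make that substitution in the term containing $F_1(y)$, using $e^{-\Delta}r(\tilde z)=e^{-\Delta}-\alpha$ and $\varphi(\tilde z)=-\varphi-\zeta$. The result is
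\[
\E[\1_{G'}r\{F_1(y)-F_1(x)\}\varphi]=-\E\big[\1_{G'}F_1(x)\{(e^{-\Delta}-\alpha)\zeta+(1+e^{-\Delta}-2\alpha)\varphi\}\big].
\]
On $G'$ we have $e^{-\Delta}-\alpha=O(\delta)$ and $1+e^{-\Delta}-2\alpha=2\delta+O(\delta^2)$. The constant $2\delta$ contributes only $\eta$, because $\E_v\varphi=0$. The rest is at most
\[
C\|F_1\|\big(\delta\|\zeta\|+\delta^2\|a\|\big)\le Cc_0h(\sigma+\Theta)\Theta+\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wpi}]
Take the inner product of \eqref{eq:res} with $\varphi$. Since $\varphi$ is orthogonal to functions of $x$,
\[
-\gamma\langle g_0,\varphi\rangle=\langle(I-K)F,\varphi\rangle+\langle(I-K)g_0,\varphi\rangle .
\]
The left side is at most $h\omega\sigma\|a\|\le h\sigma\Theta$ in absolute value. Lemmas~\ref{lem:vel} and~\ref{lem:pos} then give
\[
\Theta^2\le C\sigma\Theta+Cc_0\Theta^2+\eta .
\]
For small $c_0$, this and \eqref{eq:sigma} imply $\Theta^2\le C\D+\eta$. Finally, by \eqref{eq:Ft} and \eqref{eq:Theta},
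\[
\Var_\mu f\le3\big(\|f-F\|^2+\|F-\widetilde F\|^2+\Var_\mu\widetilde F\big)\le C(1+\omega^2\kappa)\D+\eta ,
\]
and $\omega^2\kappa=1+\rho\kappa$.
\end{proof}

\subsection{Convergence and cost}

The adjoint of $P$ is given by $P^*f=\E_vg^*$, where $\gamma(f-g^*)=(I-K^*)g^*$. Since $K^*$ is a contraction, $\langle g^*,f-g^*\rangle\ge0$. Hence
\[
\|P^*f\|^2\le\|g^*\|^2\le\langle g^*,f\rangle=\|f\|^2-\langle f,f-Pf\rangle .
\]
Let $1+f_i$ be the density of the law of $X^{(i)}$ with respect to $\mu$. Then $f_{i+1}=P^*f_i$ and $|f_i|\le M$. Proposition~\ref{prop:wpi}, applied to $f_i/M$, gives
\[
\|f_{i+1}\|^2\le\Big(1-\frac1{C(1+\rho\kappa)}\Big)\|f_i\|^2+M^2\eta .
\]
For large $C_0$ it follows that $\|f_k\|^2\le\varepsilon^2$.

Apart from one initial evaluation, each step and each candidate requires $U$ and $\nabla U$ at one new point. The number of steps is a sum of $k$ independent geometric variables of mean $1/\gamma$. It exceeds $n=\lceil Ck/\gamma\rceil\ge k$ with probability at most $e^{-k}\le\varepsilon/3$.

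By Proposition~\ref{prop:exact} and warmness, the probability that some candidate has $b>1/2$ is at most $M(k/\gamma)\Pi(G^c)\le\varepsilon/3$. If there is no such candidate, every pass with $t\ge1/2$ ends its loop. The number of candidates in the first $n$ steps is then at most the number of fair coin tosses needed for $n$ heads. This exceeds $4n$ with probability at most $e^{-n/2}\le\varepsilon/3$. With probability at least $1-\varepsilon$, the total cost is therefore at most $Ck/\gamma$, which is the stated bound. \qed

\section{Proofs of the lower bounds}\label{app:lower}

Here $\mu=\mathcal N(0,I_d)$, and $\Phi(x)=(|x_1|,\dots,|x_d|)$.

\begin{lemma}\label{lem:fail}
Let $X$ be drawn from a Markov kernel started at $x_0\sim\mu$. Suppose that $|\Phi(X)-\Phi(x_0)|^2\le10^{-6}d$ with probability at least $0.97$. Then the kernel maps some $2$-warm distribution to one at total variation distance at least $0.4$ from $\mu$.
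\end{lemma}

\begin{proof}
On the given event, at most $d/100$ coordinates of $\Phi$ change by more than $0.01$. Some fixed coordinate $i$ therefore does so with probability at most $0.04$. Let $B$ be the set where $|x_i|$ exceeds its median. The density of $|x_i|$ is less than one, so $\mathbb P(x_0\in B,\ X\notin B)\le0.05$. Starting from the $2$-warm distribution $\mu(\cdot\mid B)$, we get $\mathbb P(X\in B)\ge0.9$, whereas $\mu(B)=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For this target,
\[
\S_h(x,v)=\big((1-\tfrac{h^2}2)x+hv,\ \ (1-\tfrac{h^2}2)v-h(1-\tfrac{h^2}4)x\big).
\]
Every state constructed in at most $n$ operations thus has the form
\[
\Big(ax_0+\sum_{j=0}^n\beta_j\xi_j,\ \ a'x_0+\sum_{j=0}^n\beta'_j\xi_j\Big),
\]
with scalar coefficients determined by the sequence of operations leading to it. We claim that
\begin{equation}\label{eq:shadow}
a^2+|\beta|^2=1+h^2|\beta|^2/4 .
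\end{equation}
To see this, fix the sequence of operations, including the angles. For $h<2$, each operation preserves $\mathcal N(0,(1-h^2/4)^{-1}I)\otimes\psi$. Comparing variances gives \eqref{eq:shadow} and $|\beta'|\le1$. Both sides of \eqref{eq:shadow} are polynomials in $h$, so it holds for all $h$. As it holds for every fixed sequence, it also holds for an adaptively chosen one.

If $h\le1$, a leapfrog step increases $|\beta|$ by at most $h$, so $|\beta|\le nh$. In case (b), it increases $|\beta|^2$ by at most $h^2$, so $|\beta|^2\le nh^2$. In case (c), we have $a=1$ in place of \eqref{eq:shadow}.

By Lemma~\ref{lem:fail} we may assume $n\ge1$. Let $x_0\sim\mu$ and $\iota=(\sqrt{n+2}+5)/\sqrt d$. We may also assume $\iota\le1/2$, since otherwise $n\ge d/C$. The singular values of the Gaussian matrix with columns $x_0,\xi_0,\dots,\xi_n$ lie between $(1-\iota)\sqrt d$ and $(1+\iota)\sqrt d$, except with probability at most $2e^{-25/2}$ (Davidson and Szarek, 2001). The output $X$ is within $1/100$ of $\mu$, so $|X|\le\sqrt d+5$ except with probability at most $0.01+e^{-25/2}$.

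With probability at least $0.97$, both bounds hold and at most $n$ operations are used. On this event, the coefficients of the output satisfy
\[
0\le a^2+|\beta|^2-1\le C\iota .
\]
In case (c), or if $h>1$, this gives $|\beta|^2\le C\iota$. Otherwise it gives $h^2|\beta|^2\le C\iota$, and so
\[
|\beta|^4\le Cn^2\iota\le C(n^5/d)^{1/2}\ \text{ in case (a)},\qquad|\beta|^4\le Cn\iota\le C(n^3/d)^{1/2}\ \text{ in case (b)}.
\]
Suppose that the claimed bound on $n$ fails. By taking $c_2$ small, we can then make $|\beta|$ and $\big||a|-1\big|$ as small as we wish. On the same event,
\[
|\Phi(X)-\Phi(x_0)|^2\le|X-\operatorname{sign}(a)x_0|^2\le4d\{(|a|-1)^2+|\beta|^2\}\le10^{-6}d .
\]
By Lemma~\ref{lem:fail}, the scheme does not mix, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
One iteration from $x\sim\mu$ gives $X=ax+\beta v$, where \eqref{eq:shadow} holds, $|a|\le1$, and $|\beta|\le\min(2,Nh)$. Let
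\[
W=2\big||x|^2-d\big|+2\big||v|^2-d\big|+2|x\cdot v| .
\]
Standard tail bounds give $\E W\le C\sqrt d$ and $\E[W\1\{W>C\sqrt{d\log d}\}]\le1$. By invariance and \eqref{eq:shadow},
\[
0=\E(|X|^2-|x|^2)=\E\big[\beta^2\{|v|^2-(1-h^2/4)|x|^2\}+2a\beta\,x\cdot v\big].
\]
Hence
\[
\tfrac14h^2d\,\E\beta^2\le\E[|\beta|W]\le Ch\sqrt{d\log d}\;\E N+2 .
\]
Put $h_0=(\log d/d)^{1/4}$. If $h>h_0$, the last display gives $\E\beta^2\le Ch_0\E N$. If $h\le h_0$, the same bound follows from $\beta^2\le2Nh$. Since $(1-|a|)^2\le1-a^2\le\beta^2$,
\[
\E|\Phi(X)-\Phi(x)|^2\le2\E[\beta^2(|x|^2+|v|^2)]\le4d\,\E\beta^2+4\E W\le Cdh_0\E N .
\]
For a stationary reversible chain, the mean squared change over $k$ iterations is at most $k$ times that over one iteration. This follows from the spectral theorem and the inequality $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$. If $kh_0\E N$ were smaller than a suitable constant, Markov's inequality and Lemma~\ref{lem:fail} would contradict the assumption.
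\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akhmatskaya, E., Bou-Rabee, N. and Reich, S. (2009) A comparison of generalized hybrid Monte Carlo methods with and without momentum flip. \emph{J. Comput. Phys.}, \textbf{228}, 2256--2265.

Bakry, D., Gentil, I. and Ledoux, M. (2014) \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

B\'edard, M., Douc, R. and Moulines, E. (2014) Scaling analysis of delayed rejection MCMC methods. \emph{Methodol. Comput. Appl. Probab.}, \textbf{16}, 811--838.

Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J. M. and Stuart, A. (2013) Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli}, \textbf{19}, 1501--1534.

Bou-Rabee, N. (2026) Persistence pays: square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781.

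Bou-Rabee, N. and Oberd\"orster, S. (2024) Mixing of the No-U-Turn sampler and the geometry of Gaussian concentration. arXiv:2410.06978.

Campos, C. M. and Sanz-Serna, J. M. (2015) Extra chance generalized hybrid Monte Carlo. \emph{J. Comput. Phys.}, \textbf{281}, 365--374.

Cao, Y., Lu, J. and Wang, L. (2023) On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, \textbf{247}, 90.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026a) Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026b) High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.

Chen, Y., Gatmiry, K. and Jiang, M. (2026) When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724, revised version.

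Cruzeiro, A. B. (1983) \'Equations diff\'erentielles sur l'espace de Wiener et formules de Cameron--Martin non-lin\'eaires. \emph{J. Funct. Anal.}, \textbf{54}, 206--227.

Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366.

Dobson, P., Sanz-Serna, J. M. and Zygalakis, K. C. (2026) Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

Dolbeault, J., Mouhot, C. and Schmeiser, C. (2015) Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, \textbf{367}, 3807--3828.

Duane, S., Kennedy, A. D., Pendleton, B. J. and Roweth, D. (1987) Hybrid Monte Carlo. \emph{Phys. Lett. B}, \textbf{195}, 216--222.

Fan, Z., Li, B. and Lu, J. (2026) Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. Preprint.

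Guo, W., Yuan, B., He, Y., Liang, J., Tao, M. and Chen, Y. (2026) Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.

Hoffman, M. D. and Gelman, A. (2014) The No-U-Turn sampler: adaptively setting path lengths in Hamiltonian Monte Carlo. \emph{J. Mach. Learn. Res.}, \textbf{15}, 1593--1623.

Horowitz, A. M. (1991) A generalized guided Monte Carlo algorithm. \emph{Phys. Lett. B}, \textbf{268}, 247--252.

Kennedy, A. D. and Pendleton, B. (2001) Cost of the generalised hybrid Monte Carlo algorithm for free field theory. \emph{Nucl. Phys. B}, \textbf{607}, 456--510.

Lee, Y. T., Shen, R. and Tian, K. (2021) Lower bounds on Metropolized sampling methods for well-conditioned distributions. \emph{Advances in Neural Information Processing Systems}, \textbf{34}.

Liu, J. S., Liang, F. and Wong, W. H. (2000) The multiple-try method and local optimization in Metropolis sampling. \emph{J. Amer. Statist. Assoc.}, \textbf{95}, 121--134.

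Murray, I., Adams, R. P. and MacKay, D. J. C. (2010) Elliptical slice sampling. \emph{Proc. AISTATS}, 541--548.

Neal, R. M. (1994) An improved acceptance procedure for the hybrid Monte Carlo algorithm. \emph{J. Comput. Phys.}, \textbf{111}, 194--203.

Neal, R. M. (2011) MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}. CRC Press.

Neal, R. M. (2020) Non-reversibly updating a uniform $[0,1]$ value for Metropolis accept/reject decisions. arXiv:2001.11950.

Oberd\"orster, S. (2026) High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.

OpenAI (2026) Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

Park, J. and Atchad\'e, Y. (2019) Markov chain Monte Carlo algorithms with sequential proposals. arXiv:1907.06544.

Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241.

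Pitman, J. W. (1977) Occupation measures for Markov chains. \emph{Adv. Appl. Probab.}, \textbf{9}, 69--86.

Pozza, F. and Zanella, G. (2024) On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997) Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.}, \textbf{7}, 110--120.

Roberts, G. O. and Rosenthal, J. S. (1998) Optimal scaling of discrete approximations to Langevin diffusions. \emph{J. R. Stat. Soc. B}, \textbf{60}, 255--268.

Sherlock, C. and Thiery, A. H. (2022) A discrete bouncy particle sampler. \emph{Biometrika}, \textbf{109}, 335--349.

Sohl-Dickstein, J. (2012) Hamiltonian Monte Carlo with reduced momentum flips. arXiv:1205.1939.

Sohl-Dickstein, J., Mudigonda, M. and DeWeese, M. R. (2014) Hamiltonian Monte Carlo without detailed balance. arXiv:1409.5191.

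Tierney, L. and Mira, A. (1999) Some adaptive Monte Carlo methods for Bayesian inference. \emph{Stat. Med.}, \textbf{18}, 2507--2515.

Wagoner, J. A. and Pande, V. S. (2012) Reducing the effect of Metropolization on mixing times in molecular dynamics simulations. arXiv:1209.5944.

\endgroup
\end{document}
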